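# Curvature Bias of Plane Curve Fitting: Cancellation First Occurs in Degree Five

Claude

*Autonomous unpublished manuscript*

***Abstract*— Fitting a curve by minimizing its squared distances to noisy points is biased, because curvature pushes the data to one side. We ask whether these pushes can cancel for some placement or weighting of the true points. We consider fits over all curves of a given degree, placements that determine the curve, small bounded isotropic noise, and the limit of many points. For irreducible plane curves of degree 2, 3, or 4, cancellation never occurs. In every degree from 5 on, there is an open set of curves for which a suitable placement removes the leading bias, and a placement adjusted to the noise distribution removes it entirely. For nonsingular, nonlinear hypersurfaces in three or more dimensions, cancellation first occurs in degree 3.**

***Index Terms*—Conic, algebraic curve, geometric distance, statistical bias, inflection point.**

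## I. Introduction

Object contours in images are often described by conics, and more complicated ones by implicit polynomials of higher degree [16]. The obvious way to choose such a curve is to make it pass as near to the edge points as possible. We call the result the *geometric fit*.

In the paper that introduced renormalization for conics, Kanatani [8] stressed that passing near the observed points and passing through the true points are different goals. They agree for lines and disagree for conics. He attributed the difference to nonlinearity: a curve bends toward one of its sides, so the two sides are not statistically equivalent.

This effect has since been computed for circles [1], [4], for nonlinear regression models [3], [6], [15], and for the constraints of computer vision [10], [14]. Inconsistency theorems follow when its leading term is nonzero [6], [15], and many schemes have been designed to reduce or remove bias [2], [9], [10], [13]. In these studies, the positions of the true points are given.

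A general curve, however, bends both ways. *Can the true points be placed, or weighted, so that the opposite effects cancel in every coefficient of the fit?* We have not found this question in the literature.

In this correspondence, we show that the answer depends on the degree. For irreducible conics, cubics, and quartics, *every* placement that determines the curve leaves a bias of the order of the noise variance, in the limit of many points and small noise. For quartics, the reason is Klein's bound on the number of real inflection points. We then construct curves of every degree from five on for which the bias can be canceled. Thus nonlinearity alone does not force a bias. We also find the corresponding threshold in every dimension.

## II. Fitting by Geometric Distance

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ in $n\ge2$ variables, with the Euclidean inner product of the coefficients. Images correspond to $n=2$. Write $C(F)$ for the real zero set of $F$, and call a point of $C(F)$ *regular* if $\nabla F\neq0$ there. Given data $x_1,\dots,x_N$, the geometric fit solves

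$$\frac1N\sum_{\alpha=1}^N \operatorname{dist}(x_\alpha,C(\hat F))^2\to\min,\qquad 0\ne\hat F\in\mathcal P_d. \tag{1}$$

Let $F$ be the true polynomial, of degree $d$. At its regular points, define

$$K_F=|\nabla F|^2\Delta F-(\nabla F,\nabla^2F\,\nabla F),\qquad \kappa=\frac{K_F}{|\nabla F|^3},\qquad u_G=\frac{G}{|\nabla F|}. \tag{2}$$

The function $\kappa$ is the divergence of the unit normal $\nabla F/|\nabla F|$. For $n=2$, it is the signed curvature. Replacing $F$ by $F-G$ moves the zero set along this normal by $u_G$, to first order in $G$.

Since $K_F$ is $|\nabla F|^2$ times the trace of $\nabla^2F$ on the tangent space, any smooth function $A$ satisfies

$$K_{AF}=A^3K_F\quad\text{on } C(F). \tag{3}$$

A *design* is a probability measure $w$ whose support $S$ is a compact set of regular points that *determines* $F$. This means that the only elements of $\mathcal P_d$ vanishing on $S$ are the constant multiples of $F$. Without this condition, even noiseless data would not give a unique fit. We write $\|\cdot\|_w$ for the norm of $L^2(w)$, and $\Pi$ for the orthogonal projection of $L^2(w)$ onto $\{u_G:G\in\mathcal P_d\}$.

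## III. Noise Model and Large-Sample Bias

Let $x_\alpha=\bar x_\alpha+e_\alpha$. The true points $\bar x_\alpha$ are drawn from a design $w$, the errors $e_\alpha$ are copies of a rotation-invariant random vector $e$, and all are independent. Following [8], put

$$\epsilon^2=E[|e|^2],\qquad \mu^4=E[|e|^4].$$

If $|e|\le\nu$, then $\epsilon^4\le\mu^4\le\nu^2\epsilon^2$.

The terms of (1) may also be given weights $W(\bar x_\alpha)$, with $W$ positive and continuous. This only replaces $w$ by the normalized measure $Ww$ in what follows, so a design covers both placement and weighting.

The next proposition is a geometric form of the known bias formula [3], [6], [14]. We prove it because we need it for the global minimum of (1).

*Proposition 1:* For every design, there is a $\nu>0$ such that the following holds whenever $|e|\le\nu$. With probability one, the solution of (1) is unique up to scale for large $N$ and, suitably scaled, converges to $F-B$. Here $B\perp F$ is nonrandom, and

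$$u_B=\frac{\epsilon^2}{2n}\,\Pi\kappa+O(\mu^4)\quad\text{on } S. \tag{4}$$

*Proof:* Let $s(x,G)$ be the signed distance from $x$ to $C(F-G)$. It is smooth for $x$ near $S$ and for $G$ in a small closed ball $\mathcal B\subset F^\perp$ about $0$. Its derivative at $G=0$ in the direction $H$ is $-u_H(\pi x)$, where $\pi x$ is the point of $C(F)$ nearest to $x$. Put

$$J(G)=\tfrac12E[s(\bar x+e,G)^2].$$

Without noise, the Hessian of $J$ at $0$ is the form $\|u_H\|_w^2$, which is positive definite on $F^\perp$. So $J$ is uniformly convex on $\mathcal B$ if $\mathcal B$ and $\nu$ are small. The sample version of $J$ converges to $J$ in $C^2(\mathcal B)$ almost surely.

Suppose that $\hat F$ has unit norm and fits at least as well as $F$. The mean squared distance from the true points to $C(\hat F)$ is then at most $4\nu^2$. On $S$, we have $|\hat F|\le L\operatorname{dist}(\cdot,C(\hat F))$ with $L$ independent of $\hat F$. Hence the mean of $\hat F(\bar x_\alpha)^2$ is at most $4L^2\nu^2$. For large $N$, this forces $\hat F$ to be a multiple of $F-G$ with $G\perp F$ and $G=O(\nu)$. For small $\nu$, such a $G$ is interior to $\mathcal B$. The fit is therefore unique, and its limit is $F-B$, where $B$ is the unique critical point of $J$ in $\mathcal B$.

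We have $-\nabla J(0)=\int\xi(p)\,dw(p)$, where $\xi(p)$ is the linear functional

$$\xi(p)[H]=E[s(p+e,0)\,u_H(\pi(p+e))].$$

By isotropy, $E[f(p+e)]=f(p)+\epsilon^2\Delta f(p)/(2n)+O(\mu^4)$ for smooth $f$. On $S$, we have $s=0$, $\Delta s=\kappa$, and $\nabla s\perp\nabla(u_H\circ\pi)$. Thus, for unit $H$,

$$\xi(p)[H]=\frac{\epsilon^2}{2n}\kappa(p)u_H(p)+O(\mu^4). \tag{5}$$

It follows that $B=O(\epsilon^2)$. Between $0$ and $B$, the Hessian of $J$ differs from $\|u_H\|_w^2$ by $O(\epsilon^2)$. The equation $\nabla J(B)=0$ now gives (4). ∎

We record two facts from this proof. First, $\nu$ depends only on $F$, $S$, and a lower bound for the form $\|u_H\|_w^2$ on $F^\perp$. Second,

$$B=0\iff\int\xi\,dw=0. \tag{6}$$

Call a design *balanced* if $\Pi\kappa=0$. For a balanced design, the bias is $O(\mu^4)$. For any other design, it has exact order $\epsilon^2$, and the fit is inconsistent under all sufficiently small nonzero noise.

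## IV. Unavoidable Bias

To exclude all designs at once, it suffices to find one deformation of $F$ that follows the sign of the curvature everywhere.

*Proposition 2:* Suppose that $G\in\mathcal P_d$ is not a multiple of $F$ and that

$$u_G=\psi\kappa,\qquad\psi>0, \tag{7}$$

at all regular points, with $\psi$ continuous. Then every design satisfies

$$\|\Pi\kappa\|_w\ \ge\ \frac{2\sqrt{\psi_-\psi_+}}{\psi_-+\psi_+}\,\|\kappa\|_w\ >0, \tag{8}$$

where $\psi_-$ and $\psi_+$ are positive lower and upper bounds for $\psi$ on $S$.

*Proof:* Since $S$ determines $F$, we have $\|\psi\kappa\|_w=\|u_G\|_w>0$. As in the usual proof of the Kantorovich inequality, integrating $(\psi_+-\psi)(\psi-\psi_-)\kappa^2\ge0$ gives

$$(\psi_-+\psi_+)\int\kappa u_G\,dw\ \ge\ \|u_G\|_w^2+\psi_-\psi_+\|\kappa\|_w^2\ \ge\ 2\sqrt{\psi_-\psi_+}\,\|u_G\|_w\|\kappa\|_w.$$

The integral is at most $\|\Pi\kappa\|_w\|u_G\|_w$. ∎

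*Example:* Take the ellipse $F=x^2+4y^2-1$ used in the simulations of [8]. On it, $t=x^2+16y^2$ ranges over $[1,4]$, and $\kappa=4t^{-3/2}$. The choice $G=5-t$ gives $\psi=t(5-t)/8\in[1/2,\,25/32]$. The constant in (8) is $40/41$. To leading order, the root-mean-square displacement of the fit is therefore at least $40/41$ of its largest possible value $\epsilon^2\|\kappa\|_w/4$, however the points are placed or weighted.

*Proposition 3:* A nonsingular quadric in $\mathbb R^n$ has no balanced design.

*Proof:* The polynomial $G=K_F$ has degree at most 2 and satisfies (7) with $\psi=|\nabla F|^2$. After a rigid motion and a scaling of $F$, we have

$$F=\sum_{i\le n}a_ix_i^2+1\qquad\text{or}\qquad F=\sum_{i<n}a_ix_i^2+x_n,$$

with all $a_i\ne0$. Put $a=\sum a_i$. Then $K_F=8\sum a_i^2(a-a_i)x_i^2$, with the additional term $2a$ in the second case. This can be a multiple of $F$ only if it is zero, which in either case forces all $a_i=0$. Proposition 2 applies. ∎

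For $d\ge3$, the degree of $K_F$ is in general too high for this argument. A plane curve may now have inflection points, and $G$ must change sign at exactly the same places as $\kappa$.

Let $n=2$, and let $F$ be irreducible of degree $d\ge2$, with a regular real point. Then $F$ is also irreducible over $\mathbb C$. Let $X$ be the normalization of its complex projective curve, and let $g$ be the genus of $X$. The *inflection divisor* $I$ is the zero divisor of the Wronskian of local homogeneous coordinates on $X$. Let $r$ be the degree of the part of $I$ lying on the real points of $X$. For a nonsingular curve, $r$ is the number of real inflection points, counted with multiplicity and including those at infinity.

*Theorem 1:* For such a curve, suppose that $g\le1$ or $r\le3d-2$. Then there is a $G$ as in Proposition 2, so every design satisfies (8). The hypothesis always holds if $d\le4$.

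*Corollary 1:* A plane curve of degree at most 4 that has a balanced design is a union of lines.

Both statements are proved in the next section.

## V. Deformations That Follow the Curvature

We multiply the curvature by the squared modulus of a complex vector field, and cancel the poles of that field against the nonreal inflection points. Products of conjugate sections are a standard way to obtain positivity on real curves. Besides the Riemann–Roch theorem, we use two classical facts.

1) *Completeness of adjoints* [7]. Let $D_\infty$ be the divisor of degree $d$ cut on $X$ by the line at infinity. Every meromorphic differential on $X$ with divisor at least $-3D_\infty$ equals $G\,dy/F_x$ for a complex polynomial $G$ of degree at most $d$.

2) *Klein's formula* [12], in Schuh's general form [11, eq. (3.1)]. For a real projective curve $C$, let $\delta(C)$ be the sum, over its real points, of the multiplicity minus the number of real branches. If $C$ is irreducible of degree $d\ge2$ and its dual $C^*$ has degree $d^*$, then
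$$\delta(C^*)=d^*-d+\delta(C). \tag{9}$$

*Proof of Theorem 1:* In a local parameter $t$ on $X$, put

$$\Theta=(x'y''-y'x'')\,dt^3.$$

This is a nonzero cubic differential, independent of the parameter. If $x=z_1/z_0$ and $y=z_2/z_0$, its coefficient is the Wronskian of $(z_0,z_1,z_2)$ divided by $z_0^3$. Hence

$$\operatorname{div}\Theta=I-3D_\infty,\qquad \deg I=3d+6g-6.$$

Write $I=R+Z+\bar Z$, where $R$ is the real part, $Z\ge0$, and the bar denotes complex conjugation. If $\mathcal K$ is a canonical divisor and $r\le3d-2$, then

$$\deg(Z-\mathcal K)=\frac{3d+2g-2-r}{2}\ \ge\ g. \tag{10}$$

Assume (10), and fix a real point $p$ of $X$. We first construct a vector field that is nonzero at $p$.

Let $D$ be any divisor with $\deg D\ge g-1$ and $h^1(D)>0$. By Riemann–Roch, $h^0(D)>0$. Choose a nonreal point $q$ such that $q$ is not a base point of $|\mathcal K-D|$ and $\bar q$ is not a base point of $|D|$. The first condition gives $H^0(D+q)=H^0(D)$, and hence $H^0(D+q-\bar q)=H^0(D-\bar q)$. By the second condition, this space has dimension $h^0(D)-1$. So adding $q-\bar q$ to $D$ lowers $h^1$ by one.

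Apply this repeatedly, starting from $D=Z-\mathcal K-p$. We obtain a divisor $Z'$ without real points such that

$$Z'+\bar Z'=Z+\bar Z,\qquad h^1(Z'-\mathcal K-p)=0.$$

Then $h^0(Z'-\mathcal K)=h^0(Z'-\mathcal K-p)+1$. There is thus a meromorphic vector field $v$ with $\operatorname{div}v\ge-Z'$ and $v(p)\ne0$. It has no real poles.

Let $\bar v$ be the conjugate meromorphic field. The product $\omega=\Theta\,v\bar v$ is a real meromorphic differential, and

$$\operatorname{div}\omega\ \ge\ I-3D_\infty-Z-\bar Z\ \ge\ -3D_\infty.$$

By fact 1), $\omega=G\,dy/F_x$. Taking real parts of the coefficients, we may assume that $G\in\mathcal P_d$.

At a regular real point, let $\mathbf t=(-F_y,F_x)/|\nabla F|$ be the unit tangent, and write $v=\zeta\mathbf t$ with $\zeta\in\mathbb C$. Evaluating the two expressions for $\omega$ on $\mathbf t$ gives

$$u_G=|\zeta|^2\kappa. \tag{11}$$

The real locus of $X$ is compact, so finitely many such fields have no common real zero. The sum of their polynomials satisfies (7). It is not a multiple of $F$, because $\kappa$ is not identically zero.

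If $g=0$, then $r\le3d-6$, and the above argument applies. If $g=1$, take $v$ to be a holomorphic vector field without zeros. Then $\operatorname{div}\omega\ge-3D_\infty$ for any value of $r$, and (11) again gives (7).

Curves with $d\le3$ have $g\le1$. It remains to bound $r$ for quartics of genus 2 or 3. Suppose that a real branch has multiplicity $m$ and its dual branch has multiplicity $m^*$. Its homogeneous coordinates can be chosen to vanish to orders $0$, $m$, and $m+m^*$, so it contributes $2(m-1)+(m^*-1)$ to $r$. Therefore

$$r\le2\sum(m-1)+\delta(C^*),$$

where the sum is over the real branches. There are three cases, in which we use Plücker's value of $d^*$ and (9).

| Quartic | $d^*$ | $\delta(C)$ | $\sum(m-1)$ | Bound on $r$ |
|---|---|---|---|---|
| nonsingular | 12 | 0 | 0 | 8 |
| one node | 10 | at most 2 | 0 | 8 |
| one ordinary cusp | 9 | 1 | 1 | 8 |

In each case, $r\le10=3d-2$. ∎

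*Proof of Corollary 1:* Suppose that $F=F_1F_2$, with $F_1$ irreducible and nonlinear. The support $S$ meets $C(F_1)$, since otherwise $F_2$ would vanish on $S$. So $F_1$ has a regular real point. Let $G_1$ be the polynomial given by Theorem 1 for $F_1$, and put $G=G_1F_2$. By (3), $u_G=\psi\kappa$ on $S\cap C(F_1)$, while $u_G=0$ on the rest of $S$. If $\int\kappa u_G\,dw=0$, then $G$ vanishes on $S$. This is impossible, because $G$ is not a multiple of $F$. ∎

## VI. Avoidable Bias

Call $G\in\mathcal P_d$ *admissible* for $F$ if $GK_F\ge0$ at every regular point. Call $F$ *compensable* if its only admissible polynomials are its constant multiples.

*Proposition 4:* Let $F$ be compensable.

1) There is a balanced design with finite support. Moreover, any design can be made balanced by adding masses at finitely many points and normalizing.

2) For each design so constructed, there is a $\nu_0>0$ with the following property. For any isotropic noise with $|e|\le\nu\le\nu_0$, these masses can be changed by $O(\nu^2)$ so that $B=0$. The geometric fit then converges almost surely to $F$.

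*Proof:* Define functionals on $F^\perp$ by $\xi_0(p)[H]=\kappa(p)u_H(p)$. The open sets $\{H:\xi_0(p)[H]<0\}$ cover the unit sphere of $F^\perp$. Choose a finite subcover, given by points $p_1,\dots,p_M$. By Farkas' lemma, every functional $\eta$ is a nonnegative combination of the $\xi_0(p_k)$. Applying this to $\eta-\sum\xi_0(p_k)$ shows that the coefficients can be taken strictly positive.

Let $w_0$ be a design or the zero measure. Write

$$-\int\xi_0\,dw_0=\sum_k W_k\,\xi_0(p_k),\qquad W_k>0.$$

Add the masses $W_k$ at the points $p_k$ to $w_0$, and normalize. The support determines $F$, because the $\xi_0(p_k)$ span the dual of $F^\perp$. The resulting design is balanced.

For 2), we may assume that $\epsilon>0$. By (5), $2n\xi/\epsilon^2=\xi_0+O(\nu^2)$ uniformly on the support. Select a basis among the $\xi_0(p_k)$, and solve (6) for the corresponding masses. They change by $O(\nu^2)$, so they stay positive. Proposition 1 holds with a common noise bound for all these nearby designs. ∎

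*Theorem 2:* Let $n=2$ and $d\ge5$, or let $n\ge3$ and $d\ge3$. Then the compensable polynomials form a nonempty open subset of $\mathcal P_d$.

Since nonsingular hypersurfaces are dense, Propositions 3 and 4 and Theorems 1 and 2 give a complete list.

*Corollary 2:* Let $n,d\ge2$. Some nonsingular hypersurface of degree $d$ in $\mathbb R^n$ has a balanced design if and only if $n=2$ and $d\ge5$, or $n\ge3$ and $d\ge3$.

For a nonsingular quintic, $r$ is odd, and $r\le15$ by (9). By Theorem 1, a balanced design therefore requires $r=15$, the largest possible value. In particular, the bound $3d-2$ in Theorem 1 cannot be replaced by $3d$.

## VII. Construction of Compensable Curves and Surfaces

We prove Theorem 2 by perturbing reducible polynomials.

### A. Limits of Admissible Polynomials

Suppose that $F_j\to F$ and that no $F_j$ is compensable. Choose admissible polynomials $G_j\perp F_j$ of unit norm, and pass to a limit $G\perp F$. Every regular point of $F$ is a limit of regular points of the $F_j$, so $G$ is admissible for $F$. This proves that compensability is an open condition.

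On a flat component of the limit, we need a finer statement. Let $F_\tau=x_nA+\tau h$, with polynomials $A$ and $h$ and small $\tau>0$. Near a point of $x_n=0$ where $A\ne0$, the zero set is a graph $x_n=f$. Here $f=-\tau h/A+O(\tau^2)$ in the $C^2$ norm, with $h$ and $A$ restricted to the hyperplane. Let $\Delta'$ be the Laplacian of that hyperplane. Since $K_{x_n-f}=-\Delta'f+O(\tau^3)$, equation (3) gives

$$K_{F_\tau}=\tau A^3\Delta'(h/A)+O(\tau^2) \tag{12}$$

on the graph, locally uniformly. Hence any limit $G$ of admissible polynomials, as $\tau\to0$, satisfies

$$GA^3\Delta'(h/A)\ge0\quad\text{on } \{x_n=0,\ A\ne0\}. \tag{13}$$

Call a line a *full secant* of $F$ if it meets $C(F)$ in exactly $d$ distinct points, with $K_F\ne0$ at each. Nearby lines are then also full secants.

*Lemma 1:* If $F$ has a full secant, $G\in\mathcal P_d$, and $GK_F=0$ at all regular points, then $G$ is a multiple of $F$.

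*Proof:* Take the secant parallel to the $x_1$-axis. Subtract a multiple of $F$ to remove the $x_1^d$ term of $G$. On every nearby parallel line, $G$ now has degree less than $d$ and has $d$ zeros. So $G=0$. ∎

### B. A Plane Quintic

We smooth the union of a circle and the three side lines of an equilateral triangle. That smoothing a crossing creates inflection points is classical (see [5]). We use the precise positions of these points.

Put $z=x+i(y-1/\sqrt3)$ and

$$U=|z|^2-\frac{13}3,\qquad T=y\left(x^2-\Big(1-\frac y{\sqrt3}\Big)^2\right),\qquad V=\operatorname{Re}z^3.$$

The triangle has vertices $(\pm1,0)$ and $(0,\sqrt3)$. The circle $U=0$ crosses the line $y=0$ at $p_\pm=(\pm2,0)$. All three polynomials are invariant under rotation by $120^\circ$ about $z=0$.

The invariant elements of $\mathcal P_5$ form a space of dimension seven, as is seen by counting the monomials $z^j\bar z^l$ with $j\equiv l\pmod 3$ and $j+l\le5$. Let

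$$\mathcal I=\operatorname{span}\{1,U,U^2,V,UV\}.$$

On $y=0$, we have $U=x^2-4$ and $V=x^3-x$. Restriction to this line therefore maps $\mathcal I$ isomorphically onto the polynomials of degree at most 5 that have equal values at $x=\pm1$. The invariant space is spanned by $\mathcal I$, $T$, and $UT$.

Write $UT=yA$, so that $A(x,0)=(x^2-1)(x^2-4)$. For $P\in\mathcal I$, partial fractions give

$$\frac{P(x,0)}{A(x,0)}=a_0+a_1x+a_2\Big(\frac1{x-1}-\frac1{x+1}\Big)+\frac{P(p_+)}{12(x-2)}-\frac{P(p_-)}{12(x+2)}, \tag{14}$$

and the five coefficients can be prescribed freely. Let $k^3=1664/27$, and let $b<0$. Choose $h\in\mathcal I$ with

$$\frac{h(x,0)}{A(x,0)}=\frac1{x-1}-\frac1{x+1}+\frac{k^3}{x-2}+\frac{b^3}{x+2}.$$

Half the second derivative of this function is

$$\phi_b(x)=\frac1{(x-1)^3}-\frac1{(x+1)^3}+\frac{k^3}{(x-2)^3}+\frac{b^3}{(x+2)^3}.$$

The constant $k$ was chosen so that $\phi_0(-2)=0$. A direct computation gives $\phi_0'(-2)=121/54$.

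*Lemma 2:* If $b<0$ is close enough to $0$, no nonzero function

$$f(x)=a_0+a_1x+a_2\Big(\frac1{x-1}-\frac1{x+1}\Big)+a_3\Big(\frac k{x-2}+\frac b{x+2}\Big) \tag{15}$$

satisfies $f\phi_b\ge0$ for all $x\ne\pm1,\pm2$.

*Proof:* Otherwise, take such functions along a sequence $b\to0$, with unit coefficient vectors that converge. Put $x=-2+|b|^{3/4}t$. Then

$$|b|^{-3/4}\phi_b(x)\to\frac{121}{54}\,t-\frac1{t^3}.$$

The limit has opposite signs at $t=1/2$ and $t=1$, and also at $t=-1/2$ and $t=-1$. So $f$ vanishes at some $t_+\in[1/2,1]$ and at some $t_-\in[-1,-1/2]$. The values of $a_3b/(x+2)$ at these two points differ by at least $2|a_3||b|^{1/4}$. The values of the rest of $f$ differ by $O(|b|^{3/4})$. Hence $a_3\to0$.

The limit function $f_0=a_0+a_1x+2a_2/(x^2-1)$ is thus nonzero, and $f_0\phi_0\ge0$. The function $\phi_0$ changes sign at its simple zero $-2$ and at its triple pole $2$. So $f_0(\pm2)=0$, which gives

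$$f_0=a_0\,\frac{x^2-4}{x^2-1},\qquad a_0\ne0.$$

This has the same sign near $+\infty$ and $-\infty$, whereas $\phi_0\sim k^3/x^3$ has opposite signs there. ∎

*Proposition 5:* Fix $b$ as in Lemma 2. For all sufficiently small $\tau>0$, the quintic $F_\tau=UT+\tau h$ is compensable.

*Proof:* Choose a line that meets $C(UT)$ in five distinct points and avoids the zeros of $\phi_b$ on $y=0$ and their rotated copies. By (3) and (12), it is a full secant of $F_\tau$ for small $\tau$.

Suppose that $F_\tau$ is not compensable for a sequence $\tau\to0$. For each such $\tau$, take an admissible polynomial that is not a multiple of $F_\tau$, and add its two rotated copies. The sum $G_\tau$ is invariant and admissible. If it were a multiple of $F_\tau$, each of the three nonnegative terms of $G_\tau K_{F_\tau}$ would vanish at all regular points, contrary to Lemma 1.

After subtracting a multiple of $F_\tau$ and multiplying by a positive constant, we can write

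$$G_\tau=\lambda_\tau\tau^{-1/3}T+P_\tau,\qquad P_\tau\in\mathcal I,\qquad|\lambda_\tau|+\|P_\tau\|=1.$$

Pass to a limit $(\lambda,P)$. On the part of the curve near $y=0$ and away from the crossings, $T=O(\tau)$. So (12) shows that $f=P(x,0)/A(x,0)$ satisfies $f\phi_b\ge0$.

We next follow the circular part of the curve toward $p=p_\pm$. There $(U,T)$ are local coordinates, since $\nabla U=(\pm4,-2/\sqrt3)$ and $\nabla T=(0,3)$. For fixed $t\ne0$, the curve has a regular point with $T=\tau^{1/3}t$ and $U=O(\tau^{2/3})$. Write $F_\tau=T\Phi$ with $\Phi=U+\tau h/T$. At this point,

$$\nabla\Phi\to\nabla U(p),\qquad\nabla^2\Phi\to\nabla^2U+\frac{2h(p)}{t^3}\nabla T(p)\nabla T(p)^\top.$$

By (2) and (3),

$$\frac{K_{F_\tau}}\tau\to\frac{104}3\big(t^3+c\,h(p)\big),\qquad c=\frac{108}{13}.$$

At the same point, $G_\tau\to\lambda t+P(p)$. Admissibility gives

$$\big(\lambda t+P(p)\big)\big(t^3+c\,h(p)\big)\ge0\quad\text{for all } t\neq0.$$

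The first factor must vanish where the second changes sign, so

$$P(p_\pm)=\lambda\,\big(c\,h(p_\pm)\big)^{1/3}, \tag{16}$$

with real cube roots.

Now $h(p_+)=12k^3$ and $h(p_-)=-12b^3$. By (14) and (16), $f$ has the form (15), with $a_3=\lambda(12c)^{1/3}/12$. Lemma 2 gives $f=0$. Hence $P=0$ and $\lambda=0$, contradicting the normalization. ∎

### C. A Cubic Hypersurface

*Proposition 6:* For $n\ge3$ and all sufficiently small $\tau>0$, the cubic

$$x_1x_2x_3+\tau(x_1^2+x_2^2+x_3^2-1)$$

is compensable.

*Proof:* Otherwise, there is a limit $G\perp x_1x_2x_3$ of admissible polynomials of unit norm. On $x_3=0$, inequality (13) reads

$$G\cdot(x_1^4-x_1^2+x_2^4-x_2^2)\ge0.$$

For $x_2$ slightly greater than 1, the second factor has four simple nonzero real roots in $x_1$. The cubic $G$ vanishes at all four, and hence on the whole line through them. These lines fill an open subset of the hyperplane, so $x_3$ divides $G$. By the same argument, so do $x_1$ and $x_2$. This is a contradiction. ∎

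### D. Raising the Degree

The polynomials of Propositions 5 and 6 each have a line that meets them in exactly $d$ distinct real points. The next lemma therefore completes the proof of Theorem 2.

*Lemma 3:* Suppose that $F$ is compensable of degree $d\ge2$, and that some line $\Lambda$ meets $C(F)$ in exactly $d$ distinct points. Then there is a polynomial with the same two properties in degree $d+1$.

*Proof:* Both properties are open, so we may assume that $F$ is irreducible. If $K_F$ vanished on an open set of regular points, it would be divisible by $F$, and every polynomial would be admissible. Hence a small parallel shift makes $\Lambda$ a full secant. Choose coordinates so that $\Lambda$ lies in $x_n=0$, and put

$$F_\tau=x_nF+\tau.$$

A generic line near $\Lambda$ meets $C(x_nF)$ in $d+1$ distinct points. The same is then true of $C(F_\tau)$ for small $\tau$.

Suppose that $F_\tau$ is not compensable for a sequence of positive $\tau\to0$. We obtain a limit $G\in\mathcal P_{d+1}$ of unit norm with $G\perp x_nF$. By (3), (13), and continuity,

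$$Gx_nK_F\ge0\quad\text{at the regular points of } F, \tag{17}$$

$$G\cdot\big(2|\nabla'F|^2-F\Delta'F\big)\ge0\quad\text{on } x_n=0, \tag{18}$$

where $\nabla'$ is the gradient within the hyperplane.

Let $p$ be one of the $d$ points of $\Lambda\cap C(F)$. Since $\nabla'F(p)\ne0$, the coordinate $x_n$ takes both signs on $C(F)$ near $p$. So (17) gives $G(p)=0$. By (18), $G\ge0$ on $\Lambda$ near $p$, and this zero is at least double. As $2d>d+1$, the polynomial $G$ vanishes on $\Lambda$.

The same holds for nearby parallel lines in the hyperplane, so $G=x_nG_1$ with $G_1\in\mathcal P_d$. The regular points of $F$ with $x_n\ne0$ are dense among all its regular points. Hence (17) shows that $G_1$ is admissible for $F$. Thus $G$ is a multiple of $x_nF$, a contradiction. ∎

## VIII. Conclusion

In this correspondence, we determined the degrees in which the curvature bias of the geometric fit can cancel, for small bounded isotropic noise and many points. For irreducible plane curves of degree 2 to 4, and for nonsingular quadrics, no placement or weighting of the true points removes it. On a fixed compact set of regular points, a definite fraction of the curvature effect always survives. This supports correcting the estimate or changing the criterion, as is done in [2], [6], [8]–[10], and [13].

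From degree five in the plane, and from degree three in higher dimensions, there are open sets of examples in which the uncorrected fit can be made consistent. The required designs depend on the true curve, and exact consistency also uses the noise distribution, so they do not constitute a fitting algorithm. They show that the two goals distinguished in [8] can coincide for a nonlinear curve. We have not determined which of the nonsingular quintics with fifteen real inflection points are compensable.
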